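\documentclass{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SBsection}[1]{\vspace{.2cm}\begin{center}\textsc{#1}\end{center}}
\newcommand{\SBsubsection}[1]{\begin{center}\textit{#1}\end{center}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
\emph{Running head:}

GENE LENGTHS ADD IN QUADRATURE

\vspace{.5cm}

{\LARGE Branch length mixtures make gene lengths add in quadrature for worst-case two-state and Jukes--Cantor trees with long branches\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm}

\noindent Keywords: Phylogenetics; Mixture Model; Heterotachy; Sequence Length; Phase Transition

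\SBsection{Abstract}

Genes that share a tree topology seldom share its branch lengths, and a mixture of branch lengths on one tree can imitate another tree. We determine how much data this costs in the worst case over binary trees on $n$ taxa. The genes have known lengths $L_1,\dots,L_G$, and each has its own unknown branch lengths in a fixed interval $[f,g]$, where $0<f<g$. Sites evolve independently under the Jukes--Cantor model or, if every gene has at least two sites, under the two-state symmetric model. Suppose $g$ exceeds the Kesten--Stigum value $g^*$, and put $\gamma=2(g/g^*-1)$. We prove that for large $n$ the tree can be recovered in polynomial time when $(L_1^2+\dots+L_G^2)^{1/2}\ge n^{\gamma+\varepsilon}$, and that no method is reliable when this quantity is below a small multiple of $n^\gamma$. With shared branch lengths, the same threshold applies to $L_1+\dots+L_G$. Thus $G$ genes of length $L$ are worth only about $L\sqrt G$ sites, however narrow the interval $[f,g]$. If instead $g<g^*$, a total of $O(\log n)$ sites suffices. For the Jukes--Cantor model with $g^*<g<0.335$, the lower bound relies on a recent computer-assisted theorem about ancestral states.

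\newpage

Deep divergences are usually studied with many genes, because no single gene carries enough signal to resolve them. The practice rests on the expectation that weak signals accumulate, so that a hundred genes do the work of one gene a hundred times as long. This is correct if all of the genes have the same branch lengths. However, a lineage that is fast for one gene may be slow for another, and variation of this kind can mislead standard methods \citep{KT04}.

\citet{MS07} showed that the difficulty can lie in the data themselves. Under the two-state symmetric (CFN) model, mixing two sets of branch lengths on one quartet can give exactly the site pattern frequencies of a different quartet. They called the effect \emph{mixed branch repulsion} and pointed to two possible ways around it. One is to use a model such as Jukes--Cantor (JC), for which linear invariants identify the topology of any mixture \citep{Lake87,SV07}. The other is to use the known boundaries between genes. For the second they singled out the case in which each gene gives only mild support to any tree.

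Here we determine how much either remedy can achieve. Let $G$ genes evolve on a common unrooted binary tree with $n\ge4$ taxa, under the CFN or the JC model. Gene $i$ has $L_i$ sites and its own set of branch lengths, about which we know only that they lie in a fixed interval $[f,g]$ with $0<f<g$. Given the branch lengths, all sites are independent. For the CFN model we require $L_i\ge2$. For the JC model we allow $L_i=1$, so that every site may have its own branch lengths. Put
\[
N_1=L_1+\dots+L_G,\qquad N_2=\sqrt{L_1^2+\dots+L_G^2}.
\]
The Kesten--Stigum branch length is $g^*=\frac14\ln2\approx0.173$ substitutions per site for CFN and $g^*=\frac38\ln 2\approx0.260$ for JC. For $g\ge g^*$ let
\[
\gamma=2\,(g/g^*-1).
\]
Propositions~\ref{prop:lower} and~\ref{prop:upper} of the Appendix give the following for large $n$. The constants and the methods may depend on $f$, $g$ and $\varepsilon$.
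\begin{enumerate}
\item If $g\ge g^*$ and $N_2\ge n^{\gamma+\varepsilon}$ for a fixed $\varepsilon>0$, a polynomial-time method recovers every tree with probability at least $1-1/n$.
\item If $g>g^*$, every method fails with probability at least $\frac12-O(N_2/n^\gamma)$ for some tree and some branch lengths.
\item If $g<g^*$, a polynomial-time method recovers every tree with probability at least $1-1/n$ once $N_1$ exceeds a constant multiple of $\log n$.
\end{enumerate}
For JC with $g<0.335$, the second statement uses the computer-assisted theorem of \citet{OAI26}. The order $\log n$ in the third cannot be improved, by counting trees \citep{ESSW99}.

Genes that share their branch lengths form a single gene of length $N_1$, so for them the threshold is $N_1\approx n^\gamma$. Beyond $g^*$, the effect of heterogeneity is therefore to replace the sum of the gene lengths by their Euclidean norm. Up to factors $n^{o(1)}$, if each gene has a fraction $x$ of the length needed to resolve the tree alone, then $1/x^2$ genes are needed in the worst case instead of $1/x$. For example, when $g=1.5\,g^*$ about $n$ sites suffice with shared branch lengths, whereas genes of length $L\le n$ must supply about $n^2/L$ sites. The exponent does not depend on $f$, so arbitrarily little variation on each edge incurs the full cost on large enough trees.

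The lower bound also bears on whether mixed branch repulsion matters for four states. It cannot be exact under JC, but it can be statistically invisible. For $g>g^*$ and $f$ small enough, we construct a mixture on one tree whose data are within total variation distance $O(N_2/n^\gamma)$ of data from an \emph{unmixed} process on another tree. Suppose that $N_1\ge n^{\gamma+\varepsilon}$ and $N_2=o(n^\gamma)$. Then there are methods that are reliable on unmixed data of this size, and each of them returns the wrong tree on the mixture with probability tending to one. Moreover, no test of the unmixed model has asymptotic power greater than its size, even if it uses the gene boundaries.

The reason for the square root can be seen on a quartet of deep clades. The leaves of each clade retain only a small amount $\zeta$ of information about its ancestral state, with $\zeta\approx n^{-\gamma/2}$. A site then carries information of order $\zeta^j$ about a feature involving $j$ ancestors. In an unmixed process, pairs of ancestors determine the topology, and $\zeta^{-2}$ sites are enough. We show that mixtures on different topologies can agree on all pairs and triples. What remains is four ancestors at one site, or two ancestors at each of two sites of the same gene. A gene of length $L$ has about $L^2$ pairs of sites, so its information is of order $L^2\zeta^4$.

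To attain this bound we evaluate a quadratic invariant within each gene, using estimated ancestral states. The main obstacle is to turn these tests into a tree. Distances are not additive under a mixture, and a test can be trusted only when the clades on which it is run are correct. We show that such tests are enough. A counting argument and a linear program produce a short list of proposed clades that always contains a new correct one. Incorrect proposals are kept, and do no harm.

We now compare these results with earlier work. For unmixed CFN data on balanced trees, \citet{Mos04} established the phase transition at $g^*$; in our notation his bounds place the exponent between $\gamma/2$ and $2\gamma$. \citet{DMR11} obtained logarithmic sequence length below $g^*$ for all binary trees, assuming that the branch lengths are discretized and common to all sites. See also \citet{MHR13} and \citet{RS17}. For mixtures, \citet{MMS08} studied the geometry of exact mimicry, and \citet{MR12} showed that typical mixtures on large trees can be separated into their classes. \citet{Steel11} showed that consistent estimation is possible under JC when each site has its own branch lengths. Short genes have mostly been studied under the coalescent. There \citet{MR17} found a different trade-off between the number and the length of genes, \citet{RNW19} showed that partitioned likelihood can be inconsistent, and \citet{ZNM25} used scores built from single sites and pairs of sites.

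Several of our tools are borrowed. The invariants are those of \citet{CF87} and \citet{Lake87}. The ancestral estimate is a variant of the recursive majority of \citet{Mos04}. The linear program belongs to the hierarchy of \citet{SA90}. The lower bound uses the standard device of two priors with matching moments \citep[see][]{Tsy09}, together with a linearized recursion of the kind used by \citet{Sly11}.

Some limitations remain. The results are asymptotic and concern the worst case, and the trees in the lower bound become very large as $f$ approaches $g$. The running time is a polynomial of high degree. It would be useful to have a practical method with the same guarantees, and to know whether the same law holds when rates also vary within genes.

\begin{thebibliography}{99}

\bibitem[Bleher et~al.(1995)]{BRZ95}
Bleher, P.~M., J.~Ruiz, and V.~A. Zagrebnov. 1995. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. J. Stat. Phys. 79:473--482.

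\bibitem[Cavender and Felsenstein(1987)]{CF87}
Cavender, J.~A., and J.~Felsenstein. 1987. Invariants of phylogenies in a simple case with discrete states. J. Classif. 4:57--71.

\bibitem[Daskalakis et~al.(2011)]{DMR11}
Daskalakis, C., E.~Mossel, and S.~Roch. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab. Theory Relat. Fields 149:149--189.

\bibitem[Erd\H{o}s et~al.(1999)]{ESSW99}
Erd\H{o}s, P.~L., M.~A. Steel, L.~A. Sz\'ekely, and T.~J. Warnow. 1999. A few logs suffice to build (almost) all trees (I). Random Struct. Algorithms 14:153--184.

\bibitem[Kolaczkowski and Thornton(2004)]{KT04}
Kolaczkowski, B., and J.~W. Thornton. 2004. Performance of maximum parsimony and likelihood phylogenetics when evolution is heterogeneous. Nature 431:980--984.

\bibitem[Lake(1987)]{Lake87}
Lake, J.~A. 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. Mol. Biol. Evol. 4:167--191.

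\bibitem[Matsen et~al.(2008)]{MMS08}
Matsen, F.~A., E.~Mossel, and M.~Steel. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. 70:1115--1139.

\bibitem[Matsen and Steel(2007)]{MS07}
Matsen, F.~A., and M.~Steel. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. 56:767--775.

\bibitem[Mihaescu et~al.(2013)]{MHR13}
Mihaescu, R., C.~Hill, and S.~Rao. 2013. Fast phylogeny reconstruction through learning of ancestral sequences. Algorithmica 66:419--449.

\bibitem[Mossel(2004)]{Mos04}
Mossel, E. 2004. Phase transitions in phylogeny. Trans. Amer. Math. Soc. 356:2379--2404.

\bibitem[Mossel and Peres(2003)]{MP03}
Mossel, E., and Y.~Peres. 2003. Information flow on trees. Ann. Appl. Probab. 13:817--844.

\bibitem[Mossel and Roch(2012)]{MR12}
Mossel, E., and S.~Roch. 2012. Phylogenetic mixtures: concentration of measure in the large-tree limit. Ann. Appl. Probab. 22:2429--2459.

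\bibitem[Mossel and Roch(2017)]{MR17}
Mossel, E., and S.~Roch. 2017. Distance-based species tree estimation under the coalescent: information-theoretic trade-off between number of loci and sequence length. Ann. Appl. Probab. 27:2926--2955.

\bibitem[OpenAI(2026)]{OAI26}
OpenAI. 2026. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math.

\bibitem[Roch et~al.(2019)]{RNW19}
Roch, S., M.~Nute, and T.~Warnow. 2019. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. Syst. Biol. 68:281--297.

\bibitem[Roch and Sly(2017)]{RS17}
Roch, S., and A.~Sly. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. Probab. Theory Relat. Fields 169:3--62.

\bibitem[Semple and Steel(2003)]{SS03}
Semple, C., and M.~Steel. 2003. Phylogenetics. Oxford University Press.

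\bibitem[Sherali and Adams(1990)]{SA90}
Sherali, H.~D., and W.~P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3:411--430.

\bibitem[Sly(2011)]{Sly11}
Sly, A. 2011. Reconstruction for the Potts model. Ann. Probab. 39:1365--1406.

\bibitem[Steel(2011)]{Steel11}
Steel, M. 2011. Can we avoid ``SIN'' in the house of ``no common mechanism''? Syst. Biol. 60:96--109.

\bibitem[\v{S}tefankovi\v{c} and Vigoda(2007)]{SV07}
\v{S}tefankovi\v{c}, D., and E.~Vigoda. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. 14:156--189.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A.~B. 2009. Introduction to nonparametric estimation. Springer.

\bibitem[Zhang et~al.(2025)]{ZNM25}
Zhang, C., R.~Nielsen, and S.~Mirarab. 2025. CASTER: direct species tree inference from whole-genome alignments. Science 387:eadk9688.

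\end{thebibliography}

\newpage
\SBsection{Appendix}

This appendix contains the formal statements and their proofs. We construct the misleading mixtures first and then give the reconstruction method. Constants implied by $O(\cdot)$ depend only on the model, $f$, $g$ and, where it occurs, $\varepsilon$.

\SBsubsection{The models and their Fourier transform}

The states form the group $\Sigma=\{\pm1\}$ for CFN and $\Sigma=\{\pm1\}^2$ for JC. An edge of length $t$ has \emph{fidelity} $\theta=e^{-2t}$ for CFN and $\theta=e^{-4t/3}$ for JC. The state at any one vertex is uniform. Along an edge it is kept with probability $\theta$ and is otherwise replaced by a uniform state. Each coordinate of a JC process is a CFN process with the same fidelities.

Let $a$ and $b$ be the fidelities of the lengths $g$ and $f$, so that $0<a<b<1$. Then $g<g^*$ exactly when $2a^2>1$, and for $g\ge g^*$ we have
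\begin{equation}\label{eq:gamma}
2a^2=2^{-\gamma/2}.
\end{equation}

Assign a character $\chi_i$ of the group $\Sigma$ to each leaf $i$, and let $|\boldsymbol\chi|$ be the number of nontrivial $\chi_i$. The Fourier coefficient $\hat p(\boldsymbol\chi)$ is the expectation of the product of the $\chi_i$, each evaluated at the state of its leaf. It is zero unless $\prod_i\chi_i=1$, and in that case
\begin{equation}\label{eq:fourier}
\hat p(\boldsymbol\chi)=\prod\theta_e ,
\end{equation}
where $e$ runs over the edges for which the characters on one side of $e$ have nontrivial product \citep{SS03}. When $|\boldsymbol\chi|\le3$, these are the edges of the subtree spanned by the leaves with nontrivial characters.

\SBsubsection{Mixtures which agree on every three taxa}

\begin{lem}\label{lem:core}
There are two different binary trees $T_0$ and $T_0'$ on the same leaves, and a finite mixture on each with all fidelities in $[a,b]$, whose Fourier coefficients agree whenever $|\boldsymbol\chi|\le3$. If $b$ is close enough to $1$, given $a$, the mixture on $T_0'$ can be taken to have a single class.
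\end{lem}

\begin{proof}
An \emph{arm} is an edge followed by a complete binary tree, with $2k$ levels of edges in all. Attach four arms to the ends of a central edge of fidelity $b$, in the arrangement $12|34$ for $T_0$ and $13|24$ for $T_0'$. An arm has \emph{type} $(t_1,t_2)\in\{a,b\}^2$ if its first $k$ levels have fidelity $t_1$ and its last $k$ levels have fidelity $t_2$.

Take one or two leaves of an arm, and let $\pi$ be the product of the fidelities on the subtree joining them to the base of the arm. This subtree is a single path in the first $k$ levels, or else it consists of two disjoint paths in the last $k$ levels. Hence $\pi=t_1^{e_1}t_2^{e_2}$ with $e_1=k$ or $e_2=2k$.

Put $x=(a/b)^k$, and for $j=1,2$ define the signed measure
\[
\omega_j=(\delta_a-x^j\delta_b)/(1-x^j).
\]
It has total mass one and annihilates $t^{jk}$. So $\omega=\omega_1\otimes\omega_2$ has mass one and annihilates every $\pi$. Let $\nu$ give probability $1-3\sqrt x$ to the type $(a,a)$ and probability $\sqrt x$ to each other type, and let $\varphi=1-d\omega/d\nu$. Then
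\begin{equation}\label{eq:phi}
\E_\nu\,\varphi=0,\qquad \E_\nu[\varphi\pi]=\E_\nu\,\pi\quad\text{for every }\pi.
\end{equation}
As $k\to\infty$, the value of $\varphi$ tends to $0$ at $(a,a)$ and to $1$ at the other three types.

On $T_0'$, give the arms independent types with law $\nu$. On $T_0$, give the types the density
\[
\Psi=\sum_{I\subseteq\{1,2,3,4\}}R_I\prod_{i\in I}\varphi_i\prod_{i\notin I}(1-\varphi_i)
\]
with respect to $\nu^{\otimes4}$. Here $\varphi_i$ is the value of $\varphi$ on arm $i$, and
\[
R_{12}=R_{34}=b,\qquad R_{13}=R_{24}=1/b,\qquad R_I=1\text{ otherwise}.
\]
For large $k$, every value of $\Psi$ is close to some $R_I$ and is therefore positive. By \eqref{eq:phi},
\begin{equation}\label{eq:R}
\E_{\nu^{\otimes4}}\Big[\Psi\prod_{i\in I}\pi_i\Big]=R_I\prod_{i\in I}\E_\nu\,\pi_i .
\end{equation}
In particular $\Psi$ has total mass one. Integrating out three arms reduces $\Psi$ to $1$, so each single arm still has law $\nu$.

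Now consider a set of at most three leaves. If it lies in one arm, its coefficients agree in the two mixtures. Otherwise it meets a set $I$ of two or three arms, each in at most two leaves. The product \eqref{eq:fourier} is then $\prod_{i\in I}\pi_i$, multiplied by $b$ if the central edge is used. That edge is used on $T_0$ unless $I$ is $12$ or $34$, and on $T_0'$ unless $I$ is $13$ or $24$. The factor $R_I$ in \eqref{eq:R} corrects exactly this difference.

For the last assertion, let each arm be a single edge. Under $\nu$, let its fidelity be $t(1\pm\eta)$ with equal probabilities, where $t(1-\eta)=a$ and $t(1+\eta)=(1+a)/2$. Then $\varphi=\pm1/\eta$ satisfies \eqref{eq:phi}. Also $\Psi\to1$ as $b\to1$, so the construction applies when $b$ is close to $1$. By \eqref{eq:fourier} and independence, the mixture on $T_0'$ has the same coefficients as the single class with pendant fidelities $t$.
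\end{proof}

\SBsubsection{Mixtures hidden by deep subtrees}

Consider a complete binary tree of depth $h$ with all fidelities equal to $a$. Let $\xi_\chi$ be the conditional expectation of $\chi(\text{root state})$ given the leaves. Given root state $u$, the leaves have density $\sum_\chi\chi(u)\xi_\chi$ with respect to their unconditional law. Translating all states by a group element shows that the $\xi_\chi$ are orthogonal. By symmetry, $\zeta_h=\E\,\xi_\chi^2$ is the same for all nontrivial $\chi$.

We use the following known fact. \emph{If $2a^2<1$, then the laws of the leaves given different root states approach each other in total variation as $h\to\infty$, and hence $\zeta_h\to0$.} For CFN this is due to \citet{BRZ95}. For JC it follows from \citet{MP03} when $a<(1+\sqrt{17})/8$, which covers $g\ge0.335$. The full range for JC is the computer-assisted theorem in the preprint \citet{OAI26}.

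\begin{lem}\label{lem:decay}
If $2a^2<1$, then $\zeta_h=O\big((2a^2)^h\big)$.
\end{lem}

\begin{proof}
Let $\xi$ and $\xi'$ be the vectors, indexed by nontrivial characters, for the two halves of a tree of depth $h+1$. Take expectations under the law that makes the halves independent. With respect to this law, the true law has density $\Delta=1+a^2\langle\xi,\xi'\rangle$. We have $\Delta\ge1-a^2$, because $1+\langle\xi,\xi'\rangle$ is $|\Sigma|$ times the inner product of two probability vectors.

The conditional expectation of $\chi$ at the new root is $\Gamma/\Delta$, where
\[
\Gamma=a(\xi_\chi+\xi'_\chi)+a^2\sum_{\chi_1\chi_2=\chi}\xi_{\chi_1}\xi'_{\chi_2}
\]
and the sum is over nontrivial $\chi_1,\chi_2$. Thus
\[
\zeta_{h+1}=\E[\Gamma^2/\Delta]\le\E\,\Gamma^2+\E\big[\Gamma^2|\xi|\,|\xi'|\big]/(1-a^2).
\]
By orthogonality the first term is $2a^2\zeta_h+O(\zeta_h^2)$. The vectors are bounded and $\Gamma=O(|\xi|+|\xi'|)$, so the second term is $O(\E|\xi|^2\,\E|\xi'|)=O(\zeta_h^{3/2})$. Therefore $\zeta_{h+1}\le2a^2\zeta_h\big(1+O(\sqrt{\zeta_h})\big)$. Since $\zeta_h\to0$, it decays geometrically, and so the product of the error factors converges.
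\end{proof}

\begin{prop}\label{prop:lower}
Take the CFN or JC model with $0<f<g$ and $g>g^*$. For all large $n$ there are different binary trees $T$ and $T'$ on $n$ taxa, each with a finitely supported distribution of branch length sets in $[f,g]$, which have the following property. If each gene draws its branch lengths independently, then for any $L_1,\dots,L_G$ the two laws of the data have total variation distance $O(N_2/n^\gamma)$. If $f$ is small enough, given $g$, the distribution on $T'$ can be taken to be a single set of branch lengths.

Consequently, every method fails with probability at least $\frac12-O(N_2/n^\gamma)$ for some tree and some fixed assignment of branch lengths to the genes.
\end{prop}

\begin{proof}
Let the trees of Lemma~\ref{lem:core} have $m$ leaves, and put $h=\lfloor\log_2(n/m)\rfloor$. Make each leaf the root of a complete binary tree of depth $h$ with fidelities $a$. To reach exactly $n$ taxa, replace one leaf by the same fixed subtree in both models. This last step cannot increase the total variation distance, so we ignore it. By \eqref{eq:gamma} and Lemma~\ref{lem:decay}, the quantity $\zeta=\zeta_h$ satisfies $\zeta^2=O(n^{-\gamma})$.

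We show that the squared Hellinger distance for one gene of length $L$ is $O(L^2\zeta^4)$. We may assume $L\zeta^2\le1$. Let $Q$ be the law under which the $m$ deep subtrees have independent uniform root states, at every site. Let $c$ range over the classes of both mixtures. In class $c$, one site has density
\[
\Lambda_c=\sum_{\boldsymbol\chi}\hat p_c(\boldsymbol\chi)\prod_{i=1}^m\xi^{(i)}_{\chi_i}
\]
with respect to $Q$, where $\hat p_c$ refers to $T_0$ or $T_0'$. By orthogonality, $\E_Q[\Lambda_c\Lambda_{c'}]=1+\kappa(c,c')$, with
\[
\kappa(c,c')=\sum_{|\boldsymbol\chi|\ge2}\zeta^{|\boldsymbol\chi|}\,\hat p_c(\boldsymbol\chi)\,\hat p_{c'}(\boldsymbol\chi)=O(\zeta^2).
\]

Let $P$ and $P'$ be the densities of a whole gene in the two models. Let $\alpha_c$ be the weight of class $c$, taken with a minus sign for classes on $T'$, so that $\sum\alpha_c=0$. Then
\begin{align}
\E_Q(P-P')^2&=\sum_{c,c'}\alpha_c\alpha_{c'}\big(1+\kappa(c,c')\big)^L\notag\\
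&=L\sum_{|\boldsymbol\chi|\ge2}\zeta^{|\boldsymbol\chi|}\Big(\sum_c\alpha_c\hat p_c(\boldsymbol\chi)\Big)^2+O(L^2\zeta^4)=O(L^2\zeta^4),\label{eq:L2}
\end{align}
since the terms with $|\boldsymbol\chi|\le3$ vanish by Lemma~\ref{lem:core}.

Next we show that $P$ is rarely small. Fix a class $c$ on $T$. All state patterns on the leaves of $T_0$ have positive probability, so $\Lambda_c\ge\delta$ for a constant $\delta>0$. Under $Q$, the running product of $\Lambda_c$ along the gene is a martingale with mean one and variance $O(L\zeta^2)$. By Doob's inequality it falls to $1/2$ or below with probability $O(L\zeta^2)$. When it first does so, it still exceeds $\delta/2$. To finish at or below $\delta/4$ it must then halve again, using new and independent sites. So this happens with probability $O(L^2\zeta^4)$. With $\delta'=\alpha_c\delta/4$, we obtain $Q(P\le\delta')=O(L^2\zeta^4)$.

Pointwise,
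\[
\big(\sqrt P-\sqrt{P'}\big)^2\le(P-P')^2/\delta'+\mathbf 1\{P\le\delta'\}.
\]
Together with \eqref{eq:L2}, this gives the bound for one gene. Squared Hellinger distance is subadditive over independent genes, and total variation distance is at most Hellinger distance. The total variation distance is therefore $O(N_2\zeta^2)=O(N_2/n^\gamma)$.

The error probabilities of any method in the two models sum to at least one minus this distance. Each is an average over fixed assignments of branch lengths, which proves the last statement.
\end{proof}

\SBsubsection{Ancestral estimates with unknown branch lengths}

\begin{lem}\label{lem:anc}
Let $s\ge0$ satisfy $2^{s+1/2}a>1$. There is a constant $\beta\in(0,1]$ with the following property. Each rooted binary tree $A$, with $m$ leaves, has a function $F_A:\{\pm1\}^m\to[-1,1]$, computable in polynomial time, such that for every CFN process on $A$ with fidelities at least $a$ and root state $\sigma$,
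\[
\E[F_A\mid\sigma]=\eta_A\,\sigma\qquad\text{with}\qquad\eta_A\ge\beta m^{-s}.
\]
\end{lem}

\begin{proof}
Choose $\ell$ with $(2^{s+1/2}a)^\ell\ge8$, and let $d=2^\ell$. Let $M$ be the multilinear extension to $[-1,1]^d$ of $\operatorname{sign}(z_1+\dots+z_d)$, where $\operatorname{sign}0=0$. It is odd and nondecreasing, and its coefficients have absolute value at most one. If $S$ is a sum of $d$ independent signs, each linear coefficient is $\E|S|/d$. This is at least $1/(2\sqrt d)$, since $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{d/3}$.

For a single leaf, let $F_A$ be its state. Otherwise list the subtrees $A_1,\dots,A_d$ at depth $\ell$, listing a leaf at depth $j<\ell$ a total of $2^{\ell-j}$ times. Put
\[
F_A=\frac12M(F_{A_1},\dots,F_{A_d})+\frac1{2d}\sum_iF_{A_i}.
\]
This function is odd, so its conditional mean has the stated form.

We bound $\eta_A$ by induction. Given the states $\sigma_i$ at the roots of the $A_i$, the $F_{A_i}$ are independent of each other and of $\sigma$, with means $\eta_i\sigma_i$. Hence
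\[
\eta_A=\frac12\E\big[\sigma M(\eta_1\sigma_1,\dots,\eta_d\sigma_d)\big]+\frac1{2d}\sum_i\eta_i\,\E[\sigma\sigma_i],
\]
and $\E[\sigma\sigma_i]\ge a^\ell$. The first term is nonnegative, because $M$ is nondecreasing and the processes started from $\sigma=1$ and $\sigma=-1$ can be coupled monotonically.

Choose $\eta_*>0$ with $2^d\eta_*^2\le a^\ell/(4\sqrt d)$, and let $\beta=\min\{a^\ell\eta_*/(2d),\,d^{-s}\}$. If some $\eta_i\ge\eta_*$, the second term gives $\eta_A\ge\beta$. Otherwise the nonlinear terms of $M$, which have degree at least three, total at most $2^d\eta_*^2\sum\eta_i$ in absolute value. The first term then gives
\[
\eta_A\ge\frac{a^\ell}{8\sqrt d}\sum_i\eta_i .
\]
Let $m_i=1/d$ if $A_i$ is a leaf, and otherwise let $m_i$ be its number of leaves. Then $\sum m_i\le m$ and $\eta_i\ge\beta m_i^{-s}$. By convexity $\sum\eta_i\ge\beta d^{1+s}m^{-s}$, and the choice of $\ell$ gives $\eta_A\ge\beta m^{-s}$.
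\end{proof}

\SBsubsection{A quartet test for short genes}

Root the true tree $T$ at a fixed taxon $\rho$. A \emph{clade} is a rooted binary tree whose leaves are distinct taxa other than $\rho$. We also count $\rho$ alone as a clade. Clades are \emph{disjoint} if they share no taxon, and $A\vee B$ denotes the clade with halves $A$ and $B$. We identify each vertex of $T$ other than $\rho$ with the clade below it. These clades and $\rho$ are called \emph{true}. The child of $\rho$ is the \emph{top}.

Let $u$ be a vertex with an internal parent $p$. It has two \emph{windows}, one for each neighbor $v\ne u$ of $p$. The window consists of the vertices within distance six of $u$ that are reached through $v$, omitting internal vertices that are ancestors of $u$.

We shall construct a relation ``$(C,D)$ \emph{separates} $(A,B)$'', which can hold only for four pairwise disjoint clades. Call it \emph{reliable for $T$} if it has two properties.
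\begin{itemize}
\item[(R1)] No pair of true clades separates a pair of siblings of $T$.
\item[(R2)] Let $A,B\ne\rho$ be disjoint true clades that are not siblings. Then $A$ and $B$ each have a window such that $(C,D)$ separates $(A,B)$ for all $C$ in the first window and $D$ in the second.
\end{itemize}
Nothing is required of quadruples that include a clade which is not true.

Let $r$ be a perfect square. For $r>1$, an \emph{$r$-block} consists of $3r$ sites of one gene, split into three parts of size $r$. Under JC we keep only the first coordinate of each site. A \emph{$1$-block} has just two parts, each of size one. They are two sites of one gene under CFN, or the two coordinates of a single site under JC.

\begin{lem}\label{lem:test}
Take $s$ and $\beta$ as in Lemma~\ref{lem:anc}. Let $\lambda=a^5\beta n^{-s}$ and suppose $r\le\lambda^{-4}$. From $O\big(\log n/(r^2\lambda^8)\big)$ disjoint $r$-blocks one can define a relation that is reliable for $T$ with probability at least $1-1/n$. It can be evaluated on any quadruple in polynomial time.
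\end{lem}

\begin{proof}
Fix four disjoint clades and one block. Let $X_{AC}$ be the average of $F_AF_C$ over the first part of the block, and $Y_{AC}$ its average over the second part. Use the same notation for other pairs, and put
\[
Z=X_{AC}Y_{BD}-X_{AD}Y_{BC}.
\]
The variance of $Z$ can differ greatly between genes, so we rescale it. For $r>1$, let $\hat q$ be the largest absolute value of the averages for $AC$, $AD$, $BC$ and $BD$ over the third part, and put $w=r/(1+\sqrt r\,\hat q)$. For $r=1$ put $w=1$. The \emph{score} of the block is $wZ$. Note that $w$ and $Z$ are independent.

\emph{The mean of $Z$.} Suppose the four clades are true. Their roots span a quartet in $T$. Let $\theta$ be the fidelity of its central path in this gene. Let $\lambda_A$ be $\eta_A$ times the fidelity of the path from $A$ to the central path, and similarly for the other clades. Put $\Pi=\lambda_A\lambda_B\lambda_C\lambda_D$. The four clades are independent given their root states, so \eqref{eq:fourier} applies.

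If the quartet is $AB|CD$, the two terms of $Z$ have the same mean, so $\E Z=0$. This covers the quadruples in (R1). If the quartet is $AC|BD$, then $\E Z=\Pi(1-\theta)$ for a JC $1$-block and $\E Z=\Pi(1-\theta^2)$ in the other cases.

For (R2), choose the windows that lead away from the path between $A$ and $B$. A clade in either window lies wholly in the corresponding side branch of that path. So the four clades are disjoint, the quartet is $AC|BD$, and $\theta\le b$. Each of $\lambda_A,\dots,\lambda_D$ is at least $\lambda$. Let $q$ be the largest of the means of $X_{AC},X_{AD},X_{BC},X_{BD}$. For these quadruples,
\begin{equation}\label{eq:signal}
q\ge\lambda^2\qquad\text{and}\qquad\E Z\ge(1-b)\lambda^2q .
\end{equation}

\emph{The rescaling.} Take any four disjoint true clades, define $q$ as above, and suppose $r>1$. Put $u=1+\sqrt r\,q$. Each average has variance at most $1/r$. So each of the two products in $Z$ has variance at most $1/r^2+2q^2/r$, and $\Var Z\le8u^2/r^2$.

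Let $V$ be $\sqrt r$ times the largest deviation from its mean among the four averages over the third part. Then $\E V^2\le4$. Also $1+\sqrt r\,\hat q$ differs from $u$ by at most $V$, and both are at least one. Hence
\[
\frac{r}{u(1+V)}\le w\le\frac{r(1+V)}{u}.
\]
It follows that $W=w(Z-\E Z)$ has variance at most $72$, and its conditional mean given $V$ is zero. For the quadruples in (R1), the score equals $W$.

For the quadruples in (R2), the bounds $q\ge\lambda^2$ and $\sqrt r\le\lambda^{-2}$ give $u\le2q/\lambda^2$. Put $\mu=(1-b)r\lambda^4/6$. By \eqref{eq:signal},
\[
wZ\ge W+\frac{3\mu}{1+V}.
\]
The right side has mean at least $\mu$, by Jensen's inequality, and variance at most $73$. When $r=1$ the same conclusions hold with $V=0$, since $|Z|\le2$.

\emph{Combining blocks.} Form $\lceil40\ln(2n)\rceil$ groups, each of $\lceil1200/\mu^2\rceil$ blocks. Declare that $(C,D)$ separates $(A,B)$ if more than half of the groups have average score at least $\mu/2$. Given the branch lengths, the blocks are independent. By Chebyshev's inequality, a group errs on a given quadruple from (R1) or (R2) with probability less than $1/4$. By Hoeffding's inequality, the majority errs with probability at most $(2n)^{-5}$. There are fewer than $(2n)^4$ quadruples of true clades.
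\end{proof}

\SBsubsection{Assembling the tree}

\begin{lem}\label{lem:assemble}
Given access to any relation that is reliable for $T$, one can find $T$ in time polynomial in $n$.
\end{lem}

\begin{proof}
We maintain a list $\LL$ of clades which contains the single taxa and is closed under taking subclades. In each round we add at most $n^2$ clades. At least one of them will be a new true clade, unless all true clades are already listed.

\emph{Descriptions.} Use the numbers $1,\dots,n-1$ for the taxa other than $\rho$, the numbers $n,\dots,2n-3$ for internal vertices, and $2n-2$ for $\rho$. A \emph{description} has one variable for each vertex, recording its parent, its children and its label. The label is a member of $\LL$ or is blank. There is also one variable for each $A\in\LL$, recording its position, which is a vertex or ``absent''. The variables obey these rules.
\begin{itemize}
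\item[(D1)] Each vertex other than $\rho$ has a parent with a larger number, and the records of parents and children agree. Internal vertices have two children. The only child of $\rho$ is the top, $2n-3$, and the other taxa have no children.
\item[(D2)] A clade has position $i$ exactly when it labels $i$. Taxa label themselves, and labelled siblings have disjoint labels. An internal vertex is labelled exactly when its children have labels $A,B$ with $A\vee B\in\LL$, and its label is then $A\vee B$. A label on the top contains all taxa except $\rho$.
\item[(D3)] Conditions (R1) and (R2) hold for the described tree, with its labelled vertices in place of the true clades and with windows restricted to labelled vertices.
\end{itemize}
Each instance of a rule can be checked by following pointers and reading a bounded number of variables. Here and below, ``bounded'' refers to an absolute constant. By (D1) there are no cycles, since the least vertex of a cycle would have two parents. The tree $T$ has a description, in which the vertices whose clades are in $\LL$ are labelled.

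\emph{A count.} Let $S$ be a description in which the top clade of $T$ is not a label. We claim that some siblings $A,B$ of $T$ with $A\vee B\notin\LL$ label siblings in $S$.

In either tree, call a vertex \emph{shared} if it has a label that occurs in both trees. Call an internal vertex \emph{open} if it is not shared. A \emph{tip} is $\rho$ or a shared vertex with an open parent. By (D2), both tops are open, and the children of a shared internal vertex are shared. So every neighbor of an open vertex is open or is a tip. If a shared clade has a shared parent in one tree, then by (D2) it has the same parent in the other. So the two trees have the same tips.

A \emph{cherry} is an open vertex whose children are both tips. A tip other than $\rho$ is \emph{remote} in a tree if one of its windows there contains no tip. We make three observations.

(i) In either tree, let $n_j$ be the number of open vertices with $j$ children that are tips. Each edge between two open vertices has a different lower end, and that end is not the top. Hence $2n_0+n_1\le n_0+n_1+n_2-1$, that is, $n_0\le n_2-1$.

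(ii) The tree has at most $n_0$ remote tips. Let $u$ be remote, with parent $p$, and suppose its window through $v$ has no tip. Then all vertices reached through $v$ and within distance five of $p$ are open. Let $v_1<v_2$ be the neighbors of $v$ other than $p$. Send $u$ to $v_1$ or $v_2$, according as $u$ is the smaller or the larger child of $p$. The image is counted by $n_0$. Moreover $p$ is the only vertex within distance two of the image that is adjacent to a tip. So the image determines $p$, then $v$, and then $u$.

(iii) Let $A,B$ be the children of a cherry in one tree. In the other tree they are siblings, or one of them is remote. If not, (R2) in the other tree supplies tips $C,D$ that separate $(A,B)$. These are labelled in the first tree, contrary to (R1). Different cherries have different children, so we obtain an injection from the cherries that are not common to both trees into the remote tips of the other tree.

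Let $c_S$ and $c_T$ be the numbers of cherries, and let $c$ be the number that have the same children in both trees. The observations give
\begin{equation}\label{eq:count}
c_T-c\le c_S-1,\qquad c_S-c\le c_T-1,\qquad\text{and so}\quad c\ge1 .
\end{equation}
If $A,B$ are the children of a common cherry, then $A\vee B\notin\LL$, since otherwise the cherry would be shared. This proves the claim.

\emph{A relaxation.} Finding a description may be hard, but a fractional one will do. Let $K$ be a large absolute constant. Introduce a number $y(\alpha)\ge0$ for each assignment $\alpha$ of values to at most $K$ variables. Require that $y(\emptyset)=1$, that $y(\alpha)=0$ if $\alpha$ exhibits a violation of a rule, and that
\begin{equation}\label{eq:lp}
y(\alpha)=\sum_z y(\alpha\cup\{x=z\})
\end{equation}
whenever $|\alpha|<K$ and the variable $x$ is not assigned by $\alpha$. This linear program has size $(n|\LL|)^{O(K)}$. It is feasible because $T$ has a description. Let $y$ be any solution.

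Call an event or a map \emph{local} if it is computed by a decision tree that reads a bounded number of variables. The decision tree may depend on $T$, since it is used only in the analysis. The weight $\wt(E)$ of a local event is the sum of $y$ over the accepting leaves. Run a bounded number of decision trees in succession. By \eqref{eq:lp}, $y$ is a probability distribution on the outcomes, and it gives each event its own weight. Every rule instance checked along the way holds with probability one.

It follows that counting by local injections remains valid for weights. Suppose $i\mapsto j(i)$ sends the indices for which a local event $E_i$ holds to indices for which a local event $E'_j$ holds. Suppose that this map and a left inverse $j\mapsto i(j)$ are local, and that their correctness at each $i$ follows from a bounded number of rule instances. Then
\[
\wt\big(E_i\text{ and }j(i)=j\big)\le\wt\big(E'_j\text{ and }i(j)=i\big).
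\]
Summing over $i$ and $j$ gives $\sum_i\wt(E_i)\le\sum_j\wt(E'_j)$.

Assume that the top clade of $T$ is not in $\LL$. Whether a vertex of $S$ is shared can be read from its label. Whether a vertex of $T$ is shared can be read from the position of its clade. The injections in (i)--(iii) and their inverses inspect only bounded neighborhoods of a bounded number of vertices, passing between the trees by labels and positions. Their justifications use only rule instances on the vertices inspected. The same is true of the matching of common cherries between the trees. Fix $K$ large enough to cover all these inspections. Then \eqref{eq:count} holds with each count replaced by a sum of weights.

\emph{The algorithm.} For $A,B\in\LL$, let $y_{AB}$ be the weight of the event that they label siblings. We have shown that the $y_{AB}$ sum to at least one over the sibling pairs of $T$ with $A,B\in\LL$ and $A\vee B\notin\LL$. There are fewer than $n$ such pairs, so one has $y_{AB}\ge1/n$. On the other hand, sending a pair to its parent shows that the sum of $y_{AB}$ over all unordered pairs is at most $n-2$.

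Add to $\LL$ every $A\vee B$ with $y_{AB}\ge1/n$. These are clades by (D1) and (D2), there are at most $n^2$ of them, and one is a new true clade. Starting from the single taxa, after $n-2$ rounds the list has size $O(n^3)$ and contains every true clade.

Finally, each listed clade on all $n-1$ taxa other than $\rho$ defines a tree, and we can check directly whether the relation is reliable for that tree. The tree $T$ passes. If another tree passed, the claim applied to its description would give a true clade missing from $\LL$. So $T$ is the only tree that passes.
\end{proof}

\begin{prop}\label{prop:upper}
Fix $0<f<g$ and $\varepsilon>0$. Take the JC model, or the CFN model with all $L_i\ge2$. Suppose the gene boundaries are known and that either
\begin{itemize}
\item[(a)] $g<g^*$ and $N_1$ is at least a sufficiently large constant times $\log n$, or
\item[(b)] $g\ge g^*$, $N_2\ge n^{\gamma+\varepsilon}$ and $n$ is sufficiently large.
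\end{itemize}
Then a method running in time polynomial in $n$ and $N_1$ returns the true tree with probability at least $1-1/n$. This holds for every binary tree and every assignment of branch lengths in $[f,g]$ to the genes.
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:test} and~\ref{lem:assemble}, it is enough to find $J$ disjoint $r$-blocks with $Jr^2\lambda^8$ at least a large constant times $\log n$.

In case (a), take $s=0$ and $r=1$. Then $\lambda$ is a constant and $J\ge N_1/3$.

In case (b), take $s=\gamma/4+\varepsilon/8$. By \eqref{eq:gamma} we have $2^{s+1/2}a>1$, and $\lambda^{-4}=O(n^{\gamma+\varepsilon/2})$. If some gene has length at least $n^{\gamma+\varepsilon}$, keep only that gene. Otherwise sort the gene lengths into $O(\log n)$ ranges $[2^j,2^{j+1})$. Keep the range that contributes most to $N_2^2$, and trim its genes to the shortest length in it. In both cases we have $H$ genes of a common length $L$ such that
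\[
x=L\sqrt H\,\lambda^4
\]
is at least a constant times $n^{\varepsilon/2}/\sqrt{\log n}$.

Let $r$ be the largest square not exceeding $\min\{L/3,\lambda^{-4}\}$, or let $r=1$ if $L<3$. Then $r\ge\min\{L,\lambda^{-4}\}/12$, and the genes contain $J\ge HL/(6r)$ disjoint $r$-blocks. Therefore
\[
Jr^2\lambda^8\ge\frac1{72}\min\{HL^2\lambda^8,\;HL\lambda^4\}\ge\frac1{72}\min\{x^2,x\},
\]
which exceeds any constant multiple of $\log n$ when $n$ is large.
\end{proof}

\end{document}
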